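\documentclass{elsarticle}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\KK}{\mathbb K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\bp}{\mathbf p}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
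\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bL}{\mathbf L}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tp}{^{\mathrm T}}

\begin{document}

\begin{frontmatter}
\title{Positively Curved Symmetric Tensors of Order Three Have the Eigenstructure of the Regular Simplex Tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The local maxima of a symmetric tensor on the unit sphere are understood mainly for tensors with a special decomposition, such as regular simplex tensors. In this paper, we show that the eigenstructure of the third-order regular simplex tensor is forced by one inequality. Call a real symmetric third-order tensor $\cT$ on $\R^{n-1}$, $n\ge3$, positively curved if $\|\cT\bx\by\|^2>\ip{\cT\bx^2}{\cT\by^2}$ for all linearly independent $\bx,\by$. These tensors form an open set. We prove that each of them has exactly $n$ local maximizers, at pairwise obtuse angles. The hyperplanes orthogonal to the maximizers cut the sphere into $2^n-2$ cells. Each cell contains exactly one eigenvector, with Morse index determined by the cell, and there are no other eigenlines, real or complex. The locally maximal values obey a sharp inequality, by which the regular simplex tensor is, up to isometry, the unique minimizer of the spectral norm under a positive lower curvature bound. Given such a bound, all local maximizers can be computed in time polynomial in $n$, the number of digits, and the ratio of the squared norm to the bound. The counts of real eigenvectors extend to every odd order, under an open curvature condition that holds for all positively weighted regular simplex tensors.
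\end{abstract}
\end{frontmatter}

\section{Introduction}

The eigenvectors of a real symmetric matrix are the stationary points of a quadratic form on the unit sphere. Lim \cite{Lim} and Qi \cite{Qi} carried this description over to symmetric tensors. The global maximizer of the form gives the best rank-one approximation in odd order, and the local maximizers are used to estimate latent variable models from moments \cite{AGHKT}.

Little of the matrix theory survives, even in order three. Computing the global maximum is NP-hard \cite{HL}, and the expected number of local maxima of a Gaussian tensor is exponential in the dimension \cite{ABC}. A generic third-order tensor in dimension $d$ has $2^d-1$ complex eigenlines \cite{CS}. All of them can be real \cite{Kozhasov}, but they need not be.

Complete descriptions have therefore been sought for special classes. The best known consists of the orthogonally decomposable (odeco) tensors \cite{AGHKT,Robeva,Siu}. Muller, Robeva and Usevich \cite{MRU} went on to the regular simplex tensor, which is generated by $n$ equiangular vectors in $\R^{n-1}$. Its real eigenvectors were found by Czapli\'nski, Raasch and Steinberg \cite{CRS}. Wang \cite{Wang} studied their local optimality, which was then applied to the power method in \cite{WGZ}. In odd order, the eigenvectors correspond to the nonempty proper subsets of the $n$ vertices, a subset of size $k$ gives $k-1$ directions of ascent, and so the vertices are the only local maximizers. Wang asked what happens when the generators are given weights. In another direction, Lasserre \cite{Lasserre} recently gave explicit families of forms whose local optimizers are all global, including balls of cubic forms with a single local minimizer.

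The calculations for odeco and simplex tensors start from a known decomposition with about as many terms as the dimension. They do not say which property of the tensor produces the answer, and a general tensor has quadratic rank. Our starting point is a detail of the Hessian calculation in \cite{Wang}. The coordinates of an eigenvector take two values, whose product is the same negative number at every eigenvector. In order three, this identity says that the quantity
\begin{equation}\label{kappa}
\kappa(\bx,\by)=\|\cT\bx\by\|^2-\ip{\cT\bx^2}{\cT\by^2}
\end{equation}
has a fixed positive value on the planes through an eigenvector. In this paper, we show that the sign of $\kappa$ alone determines the eigenstructure.

We prove that every third-order tensor with $\kappa>0$ has the same numbers of eigenvectors as the regular simplex tensor, with the same indices and the same sign pattern relative to its $n$ local maximizers, and that all its eigenlines are real (Theorem~\ref{main}). No assumption is made on rank or on distance to a known tensor. Under a positive lower bound on $\kappa$, we obtain a sharp inequality for the locally maximal values, with its equality cases (Theorem~\ref{comparison}). We also obtain an algorithm for all local maximizers, whose cost is polynomial in the dimension and the inverse of the normalized bound (Theorem~\ref{algorithm}). For higher odd orders, a condition on the third-order contractions gives the same counts of real eigenvectors (Theorem~\ref{odd}). This condition is open and covers the weighted tensors of \cite{Wang} in odd order when the weights are positive.

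The quantity (\ref{kappa}) is not new. Its negative is the sectional $K$-curvature of Opozda \cite{Opozda} and the sectional nonassociativity of Fox \cite{Fox1,Fox2}, and $\kappa\le0$ is the Norton inequality. These are the closest earlier works. They study the case of constant curvature in detail. For $\kappa>0$, Opozda showed that the contraction of the tensor with a local maximizer is negative definite on the orthogonal complement, and that the restriction to this complement again has $\kappa>0$ \cite[Lemmas 3.8 and 3.10]{Opozda}. Fox showed that the symmetry group is finite \cite[Theorem 8.1]{Fox2}. Our Lemma~\ref{sign} and the restriction step in Lemma~\ref{connected} are these local facts. To our knowledge, the global statements are new.

The paper is arranged as follows. Section~\ref{background} gives the definitions and examples. Section~\ref{reformulation} shows that every positively curved tensor can be deformed to the regular simplex tensor. Section~\ref{stationary} determines all stationary points, and Section~\ref{optimal} studies the locally optimal ones. Open questions are listed in Section~\ref{future}, and the standard results that we use are stated in the Appendix.

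\section{Background}\label{background}

\subsection{Preliminaries}

All tensors are real and symmetric. They act on a Euclidean space of dimension $d=n-1$, where $n\ge3$ unless stated otherwise. Juxtaposition denotes contraction. Thus, for $\cT$ of order three, $\cT\bx$ is a symmetric matrix, $\cT\bx\by$ is a vector, and $\cT\bx\by\bz$ is a number. The $m$-fold outer power of $\bw$ is $\bw^{\circ m}$, and $\circledast$ is the entrywise product. The spectral norm is $\|\cT\|=\max_{\|\bx\|=1}|\cT\bx^3|$. By Lemma~\ref{banach}, it also bounds $|\cT\bx\by\bz|$ for all unit vectors $\bx,\by,\bz$.

\subsection{Optimization theory of tensor eigenpairs}

For a tensor $\cS$ of order $m\ge 3$, consider the model
\begin{equation}\label{model}
\max_{\bx}\ f(\bx)=\cS\bx^m\qquad\text{s.t.}\quad\|\bx\|=1 .
\end{equation}
The gradient and Hessian of $f$ on the sphere are $m\br(\bx)$ and $m\bH(\bx)$, where
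\begin{equation}\label{gradhess}
\br(\bx)=\cS\bx^{m-1}-f(\bx)\bx,\qquad
\bH(\bx)=\bigl((m-1)\cS\bx^{m-2}-f(\bx)\bI\bigr)\big|_{\bx^\perp}.
\end{equation}
The vertical bar denotes restriction as a quadratic form. The stationary points are the unit eigenvectors, that is, the unit solutions of $\cS\bx^{m-1}=\lambda\bx$. We count $\bx$ and $-\bx$ as two stationary points and one eigenline.

A stationary point is \emph{nondegenerate} if $\bH(\bx)$ is invertible. Its \emph{index} is the number of positive eigenvalues of $\bH(\bx)$. A nondegenerate stationary point is a local maximizer exactly when its index is $0$.

\subsection{Regular simplex tensors and curvature}

For a third-order tensor $\cT$, define $\kappa=\kappa_\cT$ by (\ref{kappa}). Expansion gives $\kappa(\bx+t\by,\by)=\kappa(\bx,\by)=\kappa(\by,\bx)$. Hence a change of basis of the plane spanned by $\bx,\by$ multiplies $\kappa$ by the squared determinant.

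\begin{definition}
The tensor $\cT$ is \emph{positively curved} if $\kappa(\bx,\by)>0$ for all linearly independent $\bx,\by$. We write $\kappa\ge\kappa_0$ if $\kappa(\bx,\by)\ge\kappa_0$ for all orthonormal $\bx,\by$. The set of positively curved tensors on $\R^d$ is denoted by $\PP_d$.
\end{definition}

By compactness, every member of $\PP_d$ satisfies $\kappa\ge\kappa_0$ for some $\kappa_0>0$, and $\PP_d$ is open. It is also invariant under orthogonal maps and nonzero scaling.

\begin{example}\label{exweights}
If $\cT=\sum_i\gamma_i\bw_i^{\circ3}$, then
\[
\kappa(\bx,\by)=-\sum_{i<j}\gamma_i\gamma_j\ip{\bw_i}{\bw_j}
\bigl(\ip{\bw_i}{\bx}\ip{\bw_j}{\by}-\ip{\bw_j}{\bx}\ip{\bw_i}{\by}\bigr)^2 .
\]
So odeco tensors have $\kappa=0$. Now let $\bw_1,\dots,\bw_n\in\R^{n-1}$ be a regular simplex frame, that is, unit vectors with $\ip{\bw_i}{\bw_j}=-1/(n-1)$ for $i\ne j$. The tensor $\sum_i\gamma_i\bw_i^{\circ m}$ is called a \emph{weighted regular simplex tensor}, and a \emph{regular simplex tensor} if all $\gamma_i=1$. Since the $\bw_i$ span the space, it is positively curved when $m=3$ and all $\gamma_i>0$.
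\end{example}

\begin{example}\label{exmodel}
Let $\bp\in\R^n$ have positive entries with sum $1$. On the space $\{\bu\in\R^n:\sum_ip_iu_i=0\}$ with inner product $\ip{\bu}{\bv}=\sum_ip_iu_iv_i$, define $\cT_\bp\bu^3=\sum_ip_iu_i^3$. Then
\begin{equation}\label{modelproduct}
\cT_\bp\bu\bv=\bu\circledast\bv-\ip{\bu}{\bv}\mathbf 1_n,
\qquad
\kappa(\bu,\bv)=\|\bu\|^2\|\bv\|^2-\ip{\bu}{\bv}^2 .
\end{equation}
Thus $\cT_\bp$ has constant curvature $1$. For uniform $\bp$ it is, up to scale, the regular simplex tensor in the coordinates of \cite{Wang}.
\end{example}

\begin{remark}
Three comments on the scope of the definition may be useful.
\begin{itemize}
\item The set $\PP_d$ is open and nonempty in a space of dimension $d(d+1)(d+2)/6$. So almost all of its members have symmetric rank at least $(d+1)(d+2)/6$.
\item There is a computable sufficient condition. For $i<j$ and $k<l$, let
\[
R_{ij,kl}=\ip{\cT\be_i\be_l}{\cT\be_j\be_k}-\ip{\cT\be_i\be_k}{\cT\be_j\be_l},
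\]
where the $\be_i$ form an orthonormal basis. Then $\kappa(\bx,\by)$ is the quadratic form of the matrix $(R_{ij,kl})$ at the vector $(x_iy_j-x_jy_i)_{i<j}$. The least eigenvalue of this matrix is therefore a lower bound for $\kappa$. For $\cT_\bp$ the matrix is the identity.
\item Let $\cT$ be the skewness tensor of a whitened random vector with a finite moment generating function near $0$. Then $\kappa/4$ is the Fisher--Rao sectional curvature, at the origin, of the exponential family that it generates. This follows from the curvature formula for Hessian metrics \cite{Totaro,Opozda} and explains our choice of sign. The tensor $\cT_\bp$ comes from the categorical distribution $\bp$.
\end{itemize}
\end{remark}

\section{Problem reformulation by deformation}\label{reformulation}

A general member of $\PP_d$ has no useful coordinates in which to solve the eigenvector equation. We replace that task by two others. We show that stationary points cannot degenerate inside $\PP_d$, and that $\PP_d$ is connected.

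\begin{lemma}\label{sign}
Let $\cT\in\PP_d$, let $\bx$ be a stationary point with value $\lambda$, and let $\by\perp\bx$ be a unit eigenvector of the matrix $\cT\bx$ with eigenvalue $\mu$. Then
\begin{equation}\label{gap}
\mu(\mu-\lambda)=\kappa(\bx,\by)>0 .
\end{equation}
For every $m\ge3$, the number $(m-1)\mu-\lambda$ is nonzero and has the sign of $\mu$. In particular, $\bx$ is nondegenerate, and it is a local maximizer if and only if $\cT\bx$ is negative definite on $\bx^\perp$.
\end{lemma}

\begin{proof}
We have $\|\cT\bx\by\|^2=\mu^2$ and $\ip{\cT\bx^2}{\cT\by^2}=\lambda\,\cT\bx\by^2=\lambda\mu$, which gives (\ref{gap}). So $\mu$ and $\mu-\lambda$ have the same sign, and so does $(m-2)\mu+(\mu-\lambda)$. The matrix $\cT\bx$ preserves $\bx^\perp$, and the eigenvalues of $\bH(\bx)$ are the numbers $2\mu-\lambda$.
\end{proof}

The next proof rests on one observation: adding a positive rank-one term along a local maximizer never lowers the curvature.

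\begin{lemma}\label{connected}
For every $d\ge1$, the set $\PP_d$ is path connected.
\end{lemma}

\begin{proof}
We use induction on $d$. For $d=1$ the condition is empty and $\PP_1=\R$. Let $d\ge2$ and fix a unit vector $\be$. A tensor that has $\be$ as an eigenvector can be written as
\[
\cT(s\be+\by)^3=\lambda s^3-3s\ip{\bQ\by}{\by}+\cG\by^3\qquad(\by\perp\be),
\]
with a symmetric matrix $\bQ$ and a third-order tensor $\cG$ on $\be^\perp$. Denote it by $[\lambda,\bQ,\cG]$. For $\by,\bz\perp\be$,
\[
\cT\be^2=\lambda\be,\qquad \cT\be\by=-\bQ\by,\qquad \cT\by\bz=-\ip{\bQ\by}{\bz}\be+\cG\by\bz .
\]
Substitution in (\ref{kappa}) gives
\begin{align}
\kappa_\cT(s\be+\by,\bz)={}&s^2\bigl(\lambda\ip{\bQ\bz}{\bz}+\|\bQ\bz\|^2\bigr)
+2s\bigl(\ip{\bQ\by}{\cG\bz^2}-\ip{\bQ\bz}{\cG\by\bz}\bigr)+D(\by,\bz),\label{split}\\
D(\by,\bz)={}&\kappa_\cG(\by,\bz)-\bigl(\ip{\bQ\by}{\by}\ip{\bQ\bz}{\bz}-\ip{\bQ\by}{\bz}^2\bigr).\notag
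\end{align}
Every plane meets $\be^\perp$, so it has an orthonormal basis $s\be+\by,\bz$ with $\by,\bz\perp\be$. In such a basis $\by\perp\bz$ and $s^2+\|\by\|^2=1$.

Let $\mathbb D$ be the set of pairs $(\bQ,\cG)$ such that $\bQ$ is positive definite and $D(\by,\bz)>0$ for all linearly independent $\by,\bz\perp\be$. We need three facts.

(a) \emph{If $[\lambda,\bQ,\cG]\in\PP_d$ has a local maximum at $\be$, then $(\bQ,\cG)\in\mathbb D$, and $[\lambda',\bQ,\cG]\in\PP_d$ for all $\lambda'\ge\lambda$.} Indeed, $\bQ$ is positive definite by Lemma~\ref{sign}. Setting $s=0$ in (\ref{split}) shows that $D>0$, and (\ref{split}) is nondecreasing in $\lambda$.

(b) \emph{For any compact subset of $\mathbb D$ and all sufficiently large $\lambda$, every $[\lambda,\bQ,\cG]$ with $(\bQ,\cG)$ in the subset belongs to $\PP_d$.} By compactness there are constants $q,\delta,M>0$ such that, in the bases above and for $\lambda>0$, the expression (\ref{split}) is at least
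\[
\lambda qs^2-M|s|\,\|\by\|+\delta\|\by\|^2 .
\]
This is positive when $4\lambda q\delta>M^2$. If $d=2$, then $\by=0$ and any $\delta$ will do.

(c) \emph{The set $\mathbb D$ is path connected.} Let $(\bQ_0,\cG_0)$ and $(\bQ_1,\cG_1)$ belong to $\mathbb D$. The bracket in the definition of $D$ is nonnegative by the Cauchy--Schwarz inequality. Hence $\cG_0,\cG_1\in\PP_{d-1}$, and $(\tau\bQ_i,\cG_i)\in\mathbb D$ for $0<\tau\le1$. By induction, there is a path $\cG_t$ from $\cG_0$ to $\cG_1$ in $\PP_{d-1}$. Put $\bQ_t=(1-t)\bQ_0+t\bQ_1$. By compactness, $(\varepsilon\bQ_t,\cG_t)\in\mathbb D$ for all $t\in[0,1]$ when $\varepsilon>0$ is small. So we may shrink $\bQ_0$ to $\varepsilon\bQ_0$, follow this path, and expand $\varepsilon\bQ_1$ to $\bQ_1$.

Now take two tensors in $\PP_d$. Each has a local maximizer, which a path of rotations moves to $\be$. By (a) and (c), the two resulting pairs are joined by a path in $\mathbb D$. Choose $\lambda$ as in (b) for this path, and larger than the two values at $\be$. By (a), we can raise both values to $\lambda$ within $\PP_d$. By (b), the two tensors are then joined in $\PP_d$.
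\end{proof}

\section{Structure of all stationary points}\label{stationary}

We first treat the tensors of Example~\ref{exmodel}. For uniform $\bp$, this is the calculation in \cite{Wang} with $m=3$.

\begin{lemma}\label{modellemma}
The stationary points of $\cT_\bp$ are the vectors $\bu_\KK$, where $\KK$ is a nonempty proper subset of $\{1,\dots,n\}$. The entries of $\bu_\KK$ equal $t$ on $\KK$ and $-1/t$ elsewhere, with $t>0$ given by
\[
\frac1{1+t^2}=\sum_{i\in\KK}p_i .
\]
The point $\bu_\KK$ has value $t-1/t$ and index $|\KK|-1$. The inner product $\ip{\bu_{\{i\}}}{\bu_\KK}$ is positive for $i\in\KK$ and negative for $i\notin\KK$.
\end{lemma}

\begin{proof}
By (\ref{modelproduct}), a unit eigenvector satisfies $u_i^2-1=\lambda u_i$ for all $i$. The two roots are $t>0$ and $-1/t$, with $\lambda=t-1/t$. The constraint $\sum_ip_iu_i=0$ forces both roots to occur and determines $t$. Conversely, the resulting vector has norm $1$ and solves the equation.

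The space $\bu_\KK^\perp$ consists of the vectors whose weighted sums over $\KK$ and over its complement both vanish. On this space, $\cT_\bp\bu_\KK$ acts as entrywise multiplication by $\bu_\KK$. Its eigenvalues are $t$, with multiplicity $|\KK|-1$, and $-1/t$, with multiplicity $n-|\KK|-1$. Lemma~\ref{sign} gives the index. Finally, $\ip{\bu_{\{i\}}}{\bv}$ is a positive multiple of $v_i$ whenever $\sum_jp_jv_j=0$.
\end{proof}

The next lemma controls the position of the other stationary points relative to a local maximizer. For a local maximizer $\ba$, let $t_\ba$ be the positive solution of $t-1/t=f(\ba)$.

\begin{lemma}\label{obtuse}
Suppose that $\kappa\ge1$, and let $\ba$ be a local maximizer. Then the matrix
\begin{equation}\label{psd}
t_\ba\,\ba\ba\tp-t_\ba^{-1}\bI-\cT\ba
\end{equation}
is positive semidefinite, and no stationary point is orthogonal to $\ba$. If $\bb\ne\ba$ is another local maximizer, then
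\begin{equation}\label{angle}
\ip{\ba}{\bb}\le-\frac1{t_\ba t_\bb}.
\end{equation}
When equality holds in (\ref{angle}), the matrix (\ref{psd}) annihilates $\bb$.
\end{lemma}

\begin{proof}
The matrix (\ref{psd}) annihilates $\ba$. By Lemma~\ref{sign}, each eigenvalue of $\cT\ba$ on $\ba^\perp$ is $-q$ with $q>0$ and $q(q+f(\ba))\ge1$. This inequality reads $(q-1/t_\ba)(q+t_\ba)\ge0$. So $q\ge1/t_\ba$, which proves the first claim.

If $\bx\perp\ba$ were stationary, we would have $0=f(\bx)\ip{\ba}{\bx}=\cT\ba\bx^2<0$, which is impossible.

Put $c=\ip{\ba}{\bb}<1$. Since $\cT\ba\bb^2=f(\bb)c$, the quadratic form of (\ref{psd}) at $\bb$ equals
\[
t_\ba c^2-\frac1{t_\ba}-\Bigl(t_\bb-\frac1{t_\bb}\Bigr)c=(t_\ba c-t_\bb)\Bigl(c+\frac1{t_\ba t_\bb}\Bigr).
\]
This expression is nonnegative. It vanishes when equality holds in (\ref{angle}), which gives the last claim. As (\ref{angle}) is symmetric, we may assume $t_\bb\ge t_\ba$ to prove it. The first factor is then negative, so the second is nonpositive.
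\end{proof}

\begin{theorem}\label{main}
Let $n\ge3$, and let $\cT$ be a positively curved third-order tensor on $\R^{n-1}$.
\begin{enumerate}
\item[(i)] There are exactly $n$ local maximizers $\ba_1,\dots,\ba_n$, and $\ip{\ba_i}{\ba_j}<0$ for $i\ne j$.
\item[(ii)] For every nonempty proper subset $\KK$ of $\{1,\dots,n\}$, there is exactly one stationary point $\bx_\KK$ with
\[
\ip{\ba_i}{\bx_\KK}>0\quad(i\in\KK),\qquad \ip{\ba_i}{\bx_\KK}<0\quad(i\notin\KK).
\]
It is nondegenerate and has index $|\KK|-1$. There are no other stationary points.
\item[(iii)] Every nonzero complex solution of $\cT\bx^2=\lambda\bx$ is a multiple of some $\bx_\KK$. Thus $\cT$ has exactly $2^{n-1}-1$ complex eigenlines, and all are real.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider the projection
\begin{equation}\label{cover}
\{(\cT,\bx):\cT\in\PP_d,\ \bx\text{ is stationary for }\cT\}\longrightarrow\PP_d .
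\end{equation}
It is proper because the sphere is compact. It is a local diffeomorphism by Lemma~\ref{sign} and the implicit function theorem. Hence it is a finite covering map, and the index is locally constant on its domain.

By Lemma~\ref{connected}, there is a path in $\PP_d$ from an isometric copy of some $\cT_\bp$ to $\cT$. Lift it starting at each point $\bu_\KK$ of Lemma~\ref{modellemma}. At each time $\tau$, the lifts $\bx_\KK(\tau)$ list all stationary points without repetition, and $\bx_\KK(\tau)$ has index $|\KK|-1$. So the local maximizers are the points $\ba_i(\tau)=\bx_{\{i\}}(\tau)$. By Lemma~\ref{obtuse}, applied after scaling, $\ip{\ba_i(\tau)}{\bx_\KK(\tau)}$ never vanishes. Its sign is therefore the one found in Lemma~\ref{modellemma}. This proves (i) and (ii).

For (iii), regard $\cT\bx^2-\nu\bx=0$ as $d$ quadrics in the complex projective space with coordinates $[\bx:\nu]$. The stationary points give $2^d-1$ distinct solutions, and $[0:1]$ is one more. The Jacobian matrix is $(2\cT\bx-\nu\bI,\ -\bx)$. At a stationary point it has rank $d$, since its first block maps $\bx^\perp$ onto $\bx^\perp$ and its last column is $-\bx$. It also has rank $d$ at $[0:1]$. So we have found $2^d$ isolated solutions. By Lemma~\ref{bezout}, there are no others.
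\end{proof}

The maximizers are determined by the tensor and vary continuously with it. This has two consequences outside optimization. The first sharpens the finiteness result of \cite{Fox2}.

\begin{corollary}
The group of orthogonal maps preserving a tensor in $\PP_{n-1}$ embeds in the symmetric group on $n$ letters. A Riemannian manifold of dimension at least two that carries a continuous field of positively curved third-order tensors has a parallelizable finite cover.
\end{corollary}

\begin{proof}
By Theorem~\ref{main} and Lemma~\ref{perron}, any $n-1$ of the $\ba_i$ form a basis. A symmetry permutes the $\ba_i$ and is determined by this permutation. On a manifold, the orderings of the $n$ maximizers form a finite covering space, on which $\ba_1,\dots,\ba_{n-1}$ is a continuous frame.
\end{proof}

\section{Structure of all locally optimal points}\label{optimal}

In odd order, the local minimizers are the negatives of the local maximizers, so we discuss only the latter. The first three subsections concern order three, and the last concerns all odd orders.

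\subsection{The locally maximal values}

Define
\[
\pi(\lambda)=\frac12\Bigl(1-\frac{\lambda}{\sqrt{\lambda^2+4}}\Bigr).
\]
This function is strictly decreasing, and $\pi(t-1/t)=1/(1+t^2)$ for $t>0$. In other words, $\pi(\lambda)$ is the success probability of the Bernoulli variable with skewness $\lambda$. By scaling, any positive lower bound on $\kappa$ may be taken to be $1$.

\begin{theorem}\label{comparison}
Let $\cT$ be a third-order tensor on $\R^{n-1}$, $n\ge3$, with $\kappa\ge1$. Let $\lambda_1,\dots,\lambda_n$ be its values at the local maximizers. Then
\begin{equation}\label{sum}
\sum_{i=1}^n\pi(\lambda_i)\le1 ,
\end{equation}
with equality if and only if $\cT$ is isometric to some $\cT_\bp$. Moreover,
\begin{equation}\label{normbound}
\|\cT\|\ge\frac{n-2}{\sqrt{n-1}} ,
\end{equation}
with equality if and only if $\cT$ is isometric to the regular simplex tensor scaled to have curvature $1$.
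\end{theorem}

\begin{proof}
Put $t_i=t_{\ba_i}$, $\bb_i=t_i\ba_i$, $p_i=\pi(\lambda_i)$ and $P=\sum_ip_i$. Then $\|\bb_i\|^2=1/p_i-1$, and $\ip{\bb_i}{\bb_j}\le-1$ for $i\ne j$ by (\ref{angle}). Therefore
\[
0\le\Bigl\|\sum_ip_i\bb_i\Bigr\|^2\le\sum_i(p_i-p_i^2)-\sum_{i\ne j}p_ip_j=P-P^2 ,
\]
which proves (\ref{sum}).

Suppose that $P=1$. Then $\sum_ip_i\bb_i=0$, and equality holds in (\ref{angle}) for all pairs. By Lemma~\ref{obtuse}, the matrix (\ref{psd}) for $\ba_i$ annihilates every $\ba_j$. These vectors span the space, so $\cT\bb_i=\bb_i\bb_i\tp-\bI$. For vectors $\bx,\by$, put $u_i=\ip{\bb_i}{\bx}$ and $v_i=\ip{\bb_i}{\by}$. Then $\sum_ip_iu_i=0$ and
\begin{equation}\label{intertwine}
\ip{\bb_i}{\cT\bx\by}=u_iv_i-\ip{\bx}{\by}.
\end{equation}
Summing with weights $p_i$ gives $\ip{\bx}{\by}=\sum_ip_iu_iv_i$. So $\bx\mapsto\bu$ is an isometry onto the space of Example~\ref{exmodel}. By (\ref{intertwine}) and (\ref{modelproduct}), it carries $\cT$ to $\cT_\bp$. Conversely, Lemma~\ref{modellemma} shows that $\pi(\lambda_i)=p_i$ for $\cT_\bp$.

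Finally, $\|\cT\|=\max_i\lambda_i$, so (\ref{sum}) gives $\pi(\|\cT\|)\le1/n$. This is (\ref{normbound}). Equality holds exactly when $\pi(\lambda_i)=1/n$ for all $i$, which is the equality case of (\ref{sum}) with uniform $\bp$.
\end{proof}

\subsection{Computing all local maximizers}

Lemma~\ref{sign} makes it easy to find one local maximizer, by the gradient and second-order steps that are standard for strict saddle problems \cite{GHJY}. The difficulty is to find all of them, and hence the global one. If $\ba$ is a local maximizer and $\bx\perp\ba$, then $\ip{\ba}{\br(\bx)}=\cT\ba\bx^2<0$. So gradient ascent cannot leave the hemisphere $\ip{\ba}{\bx}\le0$. A run started orthogonally to the maximizers already found must therefore find a new one. The proof below makes this quantitative.

\begin{theorem}\label{algorithm}
There is a deterministic algorithm with the following property. Its input is a third-order tensor $\cT$ on $\R^{n-1}$, $n\ge3$, together with numbers $\Lambda\ge\|\cT\|$, $\kappa_0>0$ with $\kappa\ge\kappa_0$, and $0<\varepsilon<1/2$. With $\rho=\Lambda^2/\kappa_0$, it computes all $n$ local maximizers to accuracy $\varepsilon$ in
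\[
O\bigl(n^4(\rho^3+\sqrt\rho\,\log(1/\varepsilon))\bigr)
\]
real arithmetic operations, square roots and comparisons.
\end{theorem}

One may take the Frobenius norm for $\Lambda$. The best rank-one approximation of $\cT$ is $\lambda_i\ba_i^{\circ3}$, where $\lambda_i$ is the largest of the $n$ values.

\begin{proof}
Scale so that $\Lambda=1$. Then $\kappa_0\le2$. Put $h=c\kappa_0$, where $0<c\le1/20$ is a sufficiently small absolute constant. A \emph{run} starts at a unit vector $\bx$ and repeats the following.
\begin{enumerate}
\item[(a)] If $\|\br(\bx)\|>h$, replace $\bx$ by the normalization of $\bx+h\br(\bx)$.
\item[(b)] Otherwise, if some unit $\by\perp\bx$ has $\by\tp\bH(\bx)\by\ge\sqrt{\kappa_0}$, choose its sign so that $\ip{\br(\bx)}{\by}\ge0$, and replace $\bx$ by the normalization of $\bx+h\by$.
\item[(c)] Otherwise, stop.
\end{enumerate}
Each step costs $O(n^3)$ operations, with symmetric Gaussian elimination for (b).

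\emph{Step 1: length of a run.} For $\by\perp\bx$, put $\varphi_\bx(\by)=f((\bx+\by)/\|\bx+\by\|)$. At $\by=0$, this function has gradient $3\br(\bx)$ and Hessian $3\bH(\bx)$. On $\|\by\|\le1$, its derivatives up to order three are bounded by an absolute constant. By Taylor's formula, a step (a) raises $f$ by at least $(3h-O(h^2))\|\br(\bx)\|^2$, and a step (b) raises it by at least $\frac32h^2\sqrt{\kappa_0}-O(h^3)$. For small $c$, both gains are at least $h^3$. Since $|f|\le1$, a run has at most $2h^{-3}$ steps.

\emph{Step 2: the end point.} Suppose that a run stops at $\ba$, and write $\br=\br(\ba)$, so that $\|\br\|\le h$. Let $\by$ be a unit eigenvector of $(\cT\ba)|_{\ba^\perp}$ with eigenvalue $\mu$. Then $\cT\ba\by=\mu\by+\ip{\br}{\by}\ba$ and $\cT\ba^2=f(\ba)\ba+\br$. Hence
\[
\kappa_0\le\kappa(\ba,\by)\le\mu(\mu-f(\ba))+h^2+h ,
\]
and so $\mu(\mu-f(\ba))\ge\kappa_0/2$. It follows that
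\[
(2\mu-f(\ba))^2=f(\ba)^2+4\mu(\mu-f(\ba))\ge2\kappa_0 .
\]
As (b) does not apply, $2\mu-f(\ba)\le-\sqrt{2\kappa_0}$. Thus $\mu$ and $\mu-f(\ba)$ are both negative, and $|\mu-f(\ba)|\le2$ gives $\mu\le-\kappa_0/4$. We conclude that, for all $\by\perp\ba$,
\begin{equation}\label{endpoint}
\by\tp\bH(\ba)\by\le-\sqrt{\kappa_0}\,\|\by\|^2,\qquad \cT\ba\by^2\le-\tfrac14\kappa_0\|\by\|^2 .
\end{equation}

\emph{Step 3: a run that starts with $\ip{\ba}{\bx}\le0$ ends with $\ip{\ba}{\bx}<0$.} Write the current point as $\bx=s\ba+\by$ with $\by\perp\ba$ and $s\le0$. If $s<-h$, a step adds a vector of length at most $h$ before normalizing, so $s$ stays negative. If $-h\le s\le0$, then (\ref{endpoint}) gives
\begin{align*}
\ip{\ba}{\br(\bx)}&=s^2f(\ba)+2s\ip{\br(\ba)}{\by}+\cT\ba\by^2-sf(\bx)\\
&\le3h^2-\tfrac14\kappa_0(1-h^2)+h<-h .
\end{align*}
So the next step is of type (a), and it makes $s$ negative.

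\emph{Step 4: the $n$ runs.} For $j\le n-1$, start the $j$th run at a unit vector orthogonal to the previous $j-1$ end points. Start the last run at a unit vector orthogonal to the first $n-2$ end points, with the sign that makes its inner product with the $(n-1)$st nonpositive. By Step 3, the $n$ end points have pairwise negative inner products.

\emph{Step 5: refinement.} Let $\ba$ be an end point. By (\ref{endpoint}) and the bound on third derivatives, $\varphi_\ba$ is $\sqrt{\kappa_0}$-strongly concave on a ball of radius $c_1\sqrt{\kappa_0}$ about $0$. Here $c_1$ is an absolute constant, and we may take $c_1\le1/4$. The gradient at $0$ has norm at most $3c\kappa_0$. If $c\le c_1/7$, the ball therefore contains a maximizer $\by^*$ with $\|\by^*\|\le3c\sqrt{\kappa_0}$, and it contains the ball of radius $\|\by^*\|$ about $\by^*$. Gradient ascent on $\varphi_\ba$ from $0$, with a small absolute step size, contracts the distance to $\by^*$ by a factor $1-\Omega(\sqrt{\kappa_0})$ in each step.

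We thus obtain a local maximizer of $f$ within distance $1/2$ of each end point, to accuracy $\varepsilon$, in $O(\kappa_0^{-1/2}\log(1/\varepsilon))$ further steps. The end points are more than $\sqrt2$ apart, so these $n$ maximizers are distinct. By Theorem~\ref{main}, there are no others.
\end{proof}

\subsection{Nonnegative curvature}

If the curvature is allowed to vanish, Theorem~\ref{main} fails, but a linear bound remains.

\begin{proposition}
A third-order tensor on $\R^d$ with $\kappa\ge0$ has at most $\lfloor3d/2\rfloor$ local maximizers of positive value. This bound is attained for every $d\ge2$.
\end{proposition}

\begin{proof}
At a local maximizer $\ba$ with value $\lambda>0$, the eigenvalues of $\cT\ba$ on $\ba^\perp$ satisfy $2\mu\le\lambda$ and $\mu(\mu-\lambda)\ge0$. Hence $\mu\le0$. Let $\bb$ be another local maximizer with $f(\bb)\ge\lambda$, and put $c=\ip{\ba}{\bb}<1$. Then $f(\bb)c=\cT\ba\bb^2\le\lambda c^2$, which forces $c\le0$.

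Take any finite set of such maximizers, and join two of them when their inner product is negative. Different components of this graph span orthogonal subspaces. By Lemma~\ref{perron}, a component with $k$ vertices spans at least $k-1$ dimensions. If $k\le2$, it spans $k$ dimensions, since $f$ is odd and so no two vertices are antipodal. In all cases the dimension is at least $2k/3$, and the bound follows.

For sharpness, take the orthogonal direct sum of $\lfloor d/2\rfloor$ planar regular simplex tensors, with one nonzero one-dimensional summand added if $d$ is odd. The function $\kappa$ is the sum of those of the summands, so $\kappa\ge0$. Every local maximizer of positive value of a summand remains a local maximizer by (\ref{gradhess}).
\end{proof}

\subsection{Odd $m$ case}

Let $\cS$ have odd order $m\ge3$. Each unit vector $\bz$ gives a third-order contraction $\cA_\bz=\cS\bz^{m-3}$, and $\bz$ is an eigenvector of $\cS$ exactly when it is an eigenvector of $\cA_\bz$.

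It is not enough to assume that every $\cA_\bz$ is positively curved. For example, the contractions of the binary form $\operatorname{Re}(x_1+\mathrm ix_2)^5$ are nonzero multiples of rotated planar regular simplex tensors, yet the form has five local maximizers. We therefore compare all contractions with one fixed tensor. Below, $\br$ is the residual (\ref{gradhess}) of $\cS$.

\begin{theorem}\label{odd}
Let $\cS$ be a tensor of odd order $m\ge3$ on $\R^{n-1}$, $n\ge3$. Suppose that there is $\cC\in\PP_{n-1}$ with $\|\cC\|<1$ such that
\begin{equation}\label{hyp}
\cS\bz^{m-3}+t\,\cC\in\PP_{n-1}\qquad\text{whenever }\|\bz\|=1\text{ and }t\ge\|\br(\bz)\| .
\end{equation}
Then all stationary points of (\ref{model}) are nondegenerate, and exactly $\binom nk$ of them have index $k-1$, for $1\le k\le n-1$. In particular, there are exactly $n$ local maximizers.

The tensors that satisfy the hypothesis form an open set. It contains all weighted regular simplex tensors of order $m$ with positive weights, and it equals $\PP_{n-1}$ when $m=3$.
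\end{theorem}

\begin{proof}
\emph{Step 1: a family of positively curved tensors.} Let $\mathbb E$ be the compact set of stationary points of $\cS$. Let $\mathbb U$ be the set of unit vectors $\bz$ for which the segment from $\cA_\bz$ to $\cC$ lies in $\PP_d$. It is open in the sphere, and it contains $\mathbb E$ by (\ref{hyp}). Choose a continuous function $\chi$ from the sphere to $[0,1]$ that vanishes near $\mathbb E$ and equals $1$ outside $\mathbb U$. Put
\[
\cB_\bz=\cA_\bz+\chi(\bz)\|\br(\bz)\|\,\cC .
\]
The segment from $\cB_\bz$ to $\cC$ lies in $\PP_d$. This follows from the definition of $\mathbb U$ if $\bz\in\mathbb U$, and from (\ref{hyp}) otherwise.

The component of $\cB_\bz\bz^2$ orthogonal to $\bz$ is $\br(\bz)$ plus a vector of norm at most $\|\cC\|\,\|\br(\bz)\|$. Since $\|\cC\|<1$, the point $\bz$ is stationary for $\cB_\bz$ if and only if $\bz\in\mathbb E$.

\emph{Step 2: fixed points.} Lift the homotopy $(1-\tau)\cC+\tau\cB_\bz$ through the covering (\ref{cover}), starting at the stationary point of $\cC$ labelled by $\KK$. At $\tau=1$ we obtain a continuous map $\xi_\KK$ from the sphere to itself, which is homotopic to a constant. For each $\bz$, the points $\xi_\KK(\bz)$ list the stationary points of $\cB_\bz$ without repetition, and $\xi_\KK(\bz)$ has index $|\KK|-1$. By Step 1, $\mathbb E$ is the disjoint union of the fixed point sets of the maps $\xi_\KK$.

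\emph{Step 3: each map has one fixed point.} Let $\bx$ be a fixed point of $\xi=\xi_\KK$, and put $\lambda=\cS\bx^m$ and $\bL=(\cS\bx^{m-2})|_{\bx^\perp}$. Near $\bx$ we have $\cB_\bz=\cA_\bz$, so $\xi$ is smooth there and satisfies $\cS\bz^{m-3}\xi(\bz)^2=\nu(\bz)\xi(\bz)$ for a scalar function $\nu$. Differentiating at $\bx$ and projecting to $\bx^\perp$ gives
\[
(m-3)\bL+2\bL\,D\xi=\lambda\,D\xi,
\qquad\text{so}\qquad
\bI-D\xi=(2\bL-\lambda\bI)^{-1}\bigl((m-1)\bL-\lambda\bI\bigr).
\]
Apply Lemma~\ref{sign} to $\cA_\bx\in\PP_d$. For each eigenvalue $\mu$ of $\bL$, the numbers $2\mu-\lambda$ and $(m-1)\mu-\lambda$ are nonzero and have the same sign.

This has two consequences. First, $\bx$ is nondegenerate for $\cS$, and its index for $\cS$ equals its index for $\cA_\bx$, namely $|\KK|-1$. Second, $\det(\bI-D\xi)>0$ at every fixed point. By Lemma~\ref{lefschetz}, $\xi_\KK$ has exactly one fixed point. This proves the counts.

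\emph{Step 4: the class of tensors.} Condition (\ref{hyp}) says that the segments from $\cA_\bz+\|\br(\bz)\|\cC$ to $\cC$ lie in the open set $\PP_d$. They form a compact family that depends continuously on $\cS$, so the condition is open.

Let $\cS=\sum_i\gamma_i\bw_i^{\circ m}$ with a regular simplex frame and all $\gamma_i>0$. Take $\cC=\eta\sum_i\bw_i^{\circ3}$ with $\eta>0$ small. The tensor in (\ref{hyp}) is a weighted regular simplex tensor with weights $\gamma_i\ip{\bw_i}{\bz}^{m-3}+t\eta$. By Example~\ref{exweights}, it suffices to show that they are positive. This is clear if $t>0$. If $t=0$, then $\bz$ is an eigenvector, and $\ip{\bw_i}{\bz}=0$ would give
\[
0=\ip{\bw_i}{\cS\bz^{m-1}}=-\frac1{n-1}\sum_{j\ne i}\gamma_j\ip{\bw_j}{\bz}^{m-1}<0 .
\]
So the weights are positive in this case too.

Finally, let $m=3$. If $\cS\in\PP_d$, take for $\cC$ a small positive multiple of $\cS$. Conversely, (\ref{hyp}) at an eigenvector with $t=0$ says that $\cS\in\PP_d$.
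\end{proof}

\section{Future Work}\label{future}

1. The cost in Theorem~\ref{algorithm} grows as the curvature tends to zero, although odeco tensors are easy. Can the best rank-one approximation be computed in polynomial time for all third-order tensors with $\kappa\ge0$?

2. We gave a computable sufficient condition for positive curvature. We do not know the complexity of deciding membership in $\PP_d$ exactly, or of checking (\ref{hyp}).

3. Even orders are not treated here. Their regular simplex tensors have eigenvectors with three distinct coordinates \cite{CRS,Wang}, so a different argument is needed.

4. A local maximizer need not attract the unshifted power method, as the third-order regular simplex tensors with $n=3$ and $n=4$ show \cite{MRU,WGZ}. It would be useful to find curvature bounds under which all $n$ maximizers are robust in the sense of \cite{MRU}.

\section{Appendix}

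We collect the standard results used above.

\begin{lemma}[Banach \cite{Banach}]\label{banach}
For a real symmetric third-order tensor, the maximum of $|\cT\bx\by\bz|$ over unit vectors $\bx,\by,\bz$ equals $\|\cT\|$.
\end{lemma}

\begin{lemma}\label{perron}
Let $k$ unit vectors have pairwise nonpositive inner products, and suppose that the graph of negative inner products is connected. Then any $k-1$ of them are linearly independent.
\end{lemma}

\begin{proof}
The Gram matrix is $\bI-\mathbf N$, where $\mathbf N$ is nonnegative, irreducible and has no eigenvalue above $1$. By the Perron--Frobenius theorem, the kernel of the Gram matrix is zero or is spanned by a vector with positive entries.
\end{proof}

\begin{lemma}[Refined B\'ezout theorem {\cite[Example 12.3.1]{Fulton}}]\label{bezout}
For hypersurfaces in a complex projective space, the sum of the degrees of the irreducible components of their intersection is at most the product of their degrees.
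\end{lemma}

\begin{lemma}[Lefschetz--Hopf theorem {\cite[Chapter VII]{Dold}}]\label{lefschetz}
Let $\xi$ be a continuous map from a sphere of positive dimension to itself that is homotopic to a constant. Suppose that $\xi$ is smooth near each fixed point, with $\det(\bI-D\xi)\ne0$ at that point. Then the fixed points are finite in number, and the signs of these determinants sum to $1$.
\end{lemma}

\begin{thebibliography}{99}

\bibitem{AGHKT} A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, M. Telgarsky, Tensor decompositions for learning latent variable models, J. Mach. Learn. Res. 15 (2014) 2773--2832.

\bibitem{ABC} A. Auffinger, G. Ben Arous, J. \v{C}ern\'y, Random matrices and complexity of spin glasses, Comm. Pure Appl. Math. 66 (2013) 165--201.

\bibitem{Banach} S. Banach, \"Uber homogene Polynome in $(L^2)$, Studia Math. 7 (1938) 36--44.

\bibitem{CS} D. Cartwright, B. Sturmfels, The number of eigenvalues of a tensor, Linear Algebra Appl. 438 (2013) 942--952.

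\bibitem{CRS} A. Czapli\'nski, T. Raasch, J. Steinberg, Real eigenstructure of regular simplex tensors, arXiv:2203.01865 (2022).

\bibitem{Dold} A. Dold, Lectures on Algebraic Topology, Springer, 1972.

\bibitem{Fox1} D. J. F. Fox, Commutative algebras with nondegenerate invariant trace form and trace-free multiplication endomorphisms, arXiv:2004.12343 (2020).

\bibitem{Fox2} D. J. F. Fox, Sectional nonassociativity of metrized algebras, arXiv:2211.01073 (2022).

\bibitem{Fulton} W. Fulton, Intersection Theory, 2nd ed., Springer, 1998.

\bibitem{GHJY} R. Ge, F. Huang, C. Jin, Y. Yuan, Escaping from saddle points: online stochastic gradient for tensor decomposition, in: Conference on Learning Theory, 2015, 797--842.

\bibitem{HL} C. J. Hillar, L.-H. Lim, Most tensor problems are NP-hard, J. ACM 60 (2013), Article 45.

\bibitem{Kozhasov} K. Kozhasov, On fully real eigenconfigurations of tensors, SIAM J. Appl. Algebra Geom. 2 (2018) 339--347.

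\bibitem{Lasserre} J. B. Lasserre, Benign cubic and quartic forms on the sphere, arXiv:2610.31403 (2026).

\bibitem{Lim} L.-H. Lim, Singular values and eigenvalues of tensors: a variational approach, in: IEEE CAMSAP, 2005, 129--132.

\bibitem{MRU} T. Muller, E. Robeva, K. Usevich, Robust eigenvectors of symmetric tensors, SIAM J. Matrix Anal. Appl. 43 (2022) 1784--1805.

\bibitem{Opozda} B. Opozda, A sectional curvature for statistical structures, arXiv:1504.01279 (2015).

\bibitem{Qi} L. Qi, Eigenvalues of a real supersymmetric tensor, J. Symbolic Comput. 40 (2005) 1302--1324.

\bibitem{Robeva} E. Robeva, Orthogonal decomposition of symmetric tensors, SIAM J. Matrix Anal. Appl. 37 (2016) 86--102.

\bibitem{Siu} C. Siu, The global topology of orthogonally decomposable tensor landscapes, arXiv:2609.14186 (2026).

\bibitem{Totaro} B. Totaro, The curvature of a Hessian metric, Internat. J. Math. 15 (2004) 369--391.

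\bibitem{Wang} L. Wang, Locally optimal eigenvectors of regular simplex tensors, arXiv:2303.00274 (2023).

\bibitem{WGZ} L. Wang, X. Geng, L. Zhang, Robust eigenvectors of regular simplex tensors: conjecture proof, arXiv:2303.13847 (2023).

\end{thebibliography}

\end{document}
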